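# EULER–NEWTON CONTINUATION FOR PARAMETRIC VARIATIONAL INEQUALITIES THAT ARE REGULAR IN THE MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality over a closed convex set in $\mathbb R^n$ is considered, with a parameter $t\in[0,1]$ and a function having a Lipschitz continuous derivative. Dontchev, Krastanov, Rockafellar, and Veliov showed that two linearized problems per step of size $h=1/N$ track a strongly regular trajectory with $l^\infty$ error $O(h^4)$. Here strong regularity is replaced by a bound on the volume of the set of approximate solutions. This condition admits turning points and jumps, and it holds for almost every constant perturbation of any such problem. For an isolated compact branch that satisfies it, has nonzero degree, and has finitely many known initial points, a safeguarded Euler–Newton method on a randomly shifted grid has a certified error $O(h^4)$ with probability $1-O(h^3)$. On average it uses $O(N)$ projections and function values and $O(N)$ localized linearized problems, with constants exponential in $n$. For almost every perturbation the last number can be brought to $(2+\varepsilon)N$. Along a strongly regular trajectory the original iteration is recovered. Without a uniform volume bound, order $N\log N$ evaluations may be necessary.

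**Key words.** variational inequality, Euler–Newton continuation, turning point, topological degree, error estimate

**AMS subject classifications.** Primary, 49J53; Secondary, 49K40, 65H20, 90C33

## 1. Introduction.

Predictor-corrector methods for an equation with a scalar parameter are classical, and they pass turning points whenever the Jacobian with respect to all variables has full rank; see [1]. This paper concerns the variational inequality

$$f(t,u)+N_C(u)\ni0,\qquad t\in[0,1],\tag{1.1}$$

where $C\subset\mathbb R^n$ is nonempty, closed, and convex and $N_C$ is its normal cone mapping. The set of solutions at $t$ is denoted by $S(t)$.

Our standing assumption is that $f:[0,1]\times\mathbb R^n\to\mathbb R^n$ and its derivative $\nabla f=(\nabla_tf,\nabla_uf)$ are Lipschitz continuous with a known constant $K$. Only values near a compact set will matter, so a function with a locally Lipschitz derivative can be brought to this form by a cutoff.

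A solution $u$ at $t$ is *strongly regular*, in the sense of Robinson [13], if the inverse of $f(t,u)+\nabla_uf(t,u)(\cdot-u)+N_C$ has a single-valued Lipschitz localization around $0$ for $u$. Dontchev, Krastanov, Rockafellar, and Veliov [6] studied the Euler–Newton iteration

$$\left\{\begin{array}{l}f(t_{i-1},u_{i-1})+\nabla f(t_{i-1},u_{i-1})(t_i-t_{i-1},\,v_i-u_{i-1})+N_C(v_i)\ni0,\\[2pt] f(t_i,v_i)+\nabla_uf(t_i,v_i)(u_i-v_i)+N_C(u_i)\ni0\end{array}\right.\tag{1.2}$$

on the grid $t_i=ih$, $h=1/N$. Their main result [6, Theorem 4.1] gives $\max_i\|u_i-\bar u(t_i)\|=O(h^4)$ for a solution trajectory $\bar u$, provided that the solutions are bounded and all strongly regular. (Their estimate of the Euler step also uses the Lipschitz continuity of $\nabla f$ in both variables.) They left the treatment of singularities open.

A small perturbation of the data does not restore strong regularity. Turning points and jumps persist, and section 5 contains a problem in $\mathbb R^2$ in which no solution is strongly regular, for any small right-hand side.

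We show that the fourth order survives under a much weaker condition. We work with a *branch*, that is, an isolated compact part of the solution set, and write $\bar S(t)\subset S(t)$ for its solutions at $t$. The branch must have nonzero degree and finitely many known points at $t=0$. We call it *regular in the mean* if the nearby points with residual at most $r$ fill a volume $O(r^n)$ in $\mathbb R^{1+n}$. Our main result, Theorem 4.3, states that a safeguarded form of (1.2) then achieves

$$\max_{0\le i\le N}\operatorname{dist}(u_i,\bar S(t_i))\le ch^4\tag{1.3}$$

for all shifts of the grid outside a set of measure $O(h^3)$, with $O(N)$ work on average over the shift. It has three consequences.

- For every $f$ and $C$ as above and almost every $q\in\mathbb R^n$, the problem with $f-q$ in place of $f$ needs no regularity assumption. For each $\varepsilon>0$ and large $N$, the estimate (1.3) is reached with at most $(2+\varepsilon)N$ linearized problems on average. If $C$ is compact, the whole solution set serves as the branch (Corollary 4.4).
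- Along a strongly regular trajectory, with a large enough threshold in the safeguard and large $N$, the iterates are those of (1.2) for every shift. Thus the estimate of [6] is a special case (Corollary 4.5).
- For almost every $q$, a variant of the method finds all solutions connected to $t=0$, at all but $o(N)$ nodes on average (Corollary 4.6).

The gain over [6] lies in the hypothesis, and it has a price. The safeguard uses $O(N)$ projections onto $C$ and values of $f$, with a constant exponential in $n$. The linearized problems are localized: each asks for a solution in a given finite union of polyhedra, or for a report that there is none. We count such problems and make no claim about the cost of solving one.

The analysis in [6] was extended to general set-valued mappings under a weaker regularity assumption by Cibulka and Roubal [5], and to differential generalized equations in [3, 4]. Roubal and Valdman [15] obtained a grid error $o(h)$ for a semismooth* method under strong subregularity and uniform semismoothness*. To our knowledge, all these estimates require regularity with respect to $u$ along the whole trajectory. Singular points are handled for polyhedral sets by Sellami and Robinson [17] and, after smoothing, by Sun [19]; these works aim at the end point of a homotopy. Generic strong regularity of a single problem is known for semialgebraic data [7]. Our results use no polyhedral, semialgebraic, or semismooth structure.

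Several of our tools are old. Perturbing the data to obtain a statement that holds with probability one is the idea of [2]. Renegar [12] bounded the expected number of simplices met by a piecewise linear path. Saigal and Todd [16] accelerated simplicial methods by Newton-type steps. Existence tests based on a computed degree go back to Stenger [18]; see also [9], and see [10] for certified tracking of regular paths. What we add is the volume condition, the use of the degree to accept or reject Euler and Newton iterates, and the proof that rejections are rare for an arbitrary convex set.

Section 2 collects the background, section 3 studies regularity in the mean, and section 4 presents the method. Section 5 gives two examples and shows that the work bound cannot hold uniformly without the volume condition. Whether the exponential dependence on $n$ can be avoided for special classes of problems is left for future work.

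## 2. Background on normal maps and degree.

Norms are Euclidean, $\mathbb B_r(x)$ is a closed ball, and $|X|$ is the Lebesgue measure of $X$. For $X\subset[0,1]\times\mathbb R^n$ we put $X_t=\{z\mid(t,z)\in X\}$. The letter $\gamma$ stands for constants depending only on $n$.

Let $\Pi$ be the projection onto $C$. Robinson's normal map [14] is

$$\Phi(t,z)=f(t,\Pi z)+z-\Pi z.$$

Both $\Pi$ and $I-\Pi$ are nonexpansive, so with $L=K+1$ we have

$$\|\Phi(t,z)-\Phi(t',z')\|\le L(|t-t'|+\|z-z'\|).$$

Moreover,

$$\Phi(t,z)=y,\ \ u=\Pi z\quad\Longleftrightarrow\quad f(t,u)+N_C(u)\ni y,\ \ z=u+y-f(t,u).\tag{2.1}$$

Hence $Z=\Phi^{-1}(0)$ is homeomorphic to $\operatorname{gph}S$, and $S(t)=\Pi(Z_t)$.

We write $\deg(\phi,U)$ for the Brouwer degree at $0$ of a continuous map $\phi$ on a bounded open set $U$, and we use the following facts [11]. A nonzero degree implies a zero in $U$. The degree is additive over disjoint open subsets that together contain all the zeros. It is invariant under homotopies with no zeros on $\operatorname{bd}U$; in particular, it is the same for $\phi$ and $\psi$ if $\|\psi-\phi\|<\|\phi\|$ on $\operatorname{bd}U$. An injective map with a zero in $U$ has degree $\pm1$.

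DEFINITION 2.1. *A* branch *is a compact set $\Sigma\subset Z$ that is open relative to $Z$. An* isolating neighborhood *of $\Sigma$ is a bounded set $\mathcal O$, open in $[0,1]\times\mathbb R^n$, with $\Sigma=Z\cap\mathcal O=Z\cap\operatorname{cl}\mathcal O$. The branch is* essential *if $\Sigma_0$ is finite and $\deg\Sigma:=\deg(\Phi(0,\cdot),\mathcal O_0)\ne0$.*

A branch need not be connected or be the graph of a function. Given $\Sigma$, put $\bar S(t)=\Pi(\Sigma_t)$, fix $\mathcal O$, and fix $r_0>0$ such that $\|\Phi\|>r_0$ on the relative boundary of $\mathcal O$. Then

$$\text{a connected set on which }\|\Phi\|\le r_0\text{ and which meets }\mathcal O\text{ lies in }\mathcal O.\tag{2.2}$$

For $\delta>0$, tile $\mathbb R^n$ by a lattice of closed cubes of diameter $\delta$, called *$\delta$-cells*. A cell with center $x$ is *marked* at $t$ if $\|\Phi(t,x)\|\le4L\delta$. A *$\delta$-block* at $t$ is a connected component of the union of the marked cells.

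Since $\Phi(t,\cdot)$ varies by at most $L\delta$ on a cell, and each boundary point of a block lies in an unmarked cell, every block $W$ satisfies

$$\|\Phi(t,\cdot)\|\le5L\delta\ \text{ on }W,\qquad\|\Phi(t,\cdot)\|>3L\delta\ \text{ on }\operatorname{bd}W.\tag{2.3}$$

Every $z$ with $\|\Phi(t,z)\|\le3L\delta$ is interior to some block. A block with $m$ cells has diameter at most $m\delta$. If $5L\delta\le r_0$, then by (2.2) a block that meets $\mathcal O_t$ lies in $\mathcal O_t$. For such a block we put $\deg W=\deg(\Phi(t,\cdot),\operatorname{int}W)$.

An *evaluation* is one projection onto $C$ or one computation of $f$ or $\nabla f$ at a point. Finite arithmetic on the results is not counted.

LEMMA 2.2. *Given a point of a block with $m$ cells, the block and its degree can be computed with at most $\gamma m$ evaluations.*

*Proof.* The block is found by testing the neighbors of each marked cell already found. Divide every cell into $n!$ simplices by the standard (Kuhn) triangulation. The piecewise affine interpolant of $\Phi(t,\cdot)$ differs from $\Phi(t,\cdot)$ by at most $L\delta$, so by (2.3) it has the same degree. The degree of a piecewise affine map is computed by linear algebra from its values at the vertices. ∎

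A *seed* at scale $\delta$ is a point $z$ with $\|\Phi(t,z)\|\le L\delta$. A block is *false* if it contains a seed and has degree zero. For $5L\delta\le r_0$, let

- $m(t,\delta)$ be the total number of cells in the $\delta$-blocks contained in $\mathcal O_t$;
- $k(t,\delta)$ be the number of these blocks that are false.

Both are Borel functions of $t$, and $k\le m$.

## 3. Regularity in the mean.

DEFINITION 3.1. *A branch $\Sigma$ is* regular in the mean *if there is a constant $V$ such that*

$$\big|\{(t,z)\in\mathcal O\mid\|\Phi(t,z)\|\le r\}\big|\le Vr^n\quad\text{for all }r>0.\tag{3.1}$$

As $\mathcal O$ is bounded, only small $r$ matter, and the property does not depend on the choice of $\mathcal O$. We put $\bar V=(6L\sqrt n)^nV$.

LEMMA 3.2. *Suppose that* (3.1) *holds and $6L\delta\le r_0$. Then*

$$\int_0^1m(t,\delta)\,dt\le\bar V,\qquad\text{and}\qquad m(0,\delta)\le\bar V/h\ \text{ for }0<h\le\min\{\delta,1\}.$$

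*Proof.* A cell has volume $(\delta/\sqrt n)^n$, so the first estimate follows from (2.3), (3.1), and Fubini's theorem. If $Q$ is a cell counted in $m(0,\delta)$, then $\|\Phi\|\le6L\delta$ on $[0,h]\times Q$, and this set lies in $\mathcal O$ by (2.2). The second estimate now follows from (3.1). ∎

We first check the condition in two familiar situations.

PROPOSITION 3.3. *Let $\bar u$ be a continuous selection of $S$ on $[0,1]$ whose values are all strongly regular, and let $\bar z(t)=\bar u(t)-f(t,\bar u(t))$. Then $\Sigma=\operatorname{gph}\bar z$ is an essential branch that is regular in the mean. There is $M_0$ such that, for all small $\delta$ and all $t$, the seeds in $\mathcal O_t$ lie in a single $\delta$-block, which has degree $\pm1$ and diameter at most $M_0\delta$.*

*Proof.* We use the uniform version of Robinson's theorem; see [13] and [6, Theorems 2.4 and 3.2]. It provides $a,b,\kappa>0$ such that, for every $t$, the mapping

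$$y\mapsto s_t(y)=(f(t,\cdot)+N_C)^{-1}(y)\cap\mathbb B_a(\bar u(t))$$

is single-valued and $\kappa$-Lipschitz on $\mathbb B_b(0)$. The function $\zeta_t(y)=s_t(y)+y-f(t,s_t(y))$ has Lipschitz constant $\lambda=L\kappa+1$, and $\Phi(t,\zeta_t(y))=y$ by (2.1).

Let $\alpha=\min\{a,b/L\}$. If $\|z-\bar z(t)\|\le\alpha$, then (2.1) gives $z=\zeta_t(\Phi(t,z))$. Hence $\mathcal O=\{(t,z)\mid\|z-\bar z(t)\|<\alpha\}$ isolates $\Sigma$, and $\Phi(t,\cdot)$ is injective on $\operatorname{cl}\mathcal O_t$, with degree $\pm1$. For $r<\min\{b,\alpha/\lambda\}$,

$$\{z\in\mathcal O_t\mid\|\Phi(t,z)\|\le r\}=\zeta_t(\mathbb B_r(0))\subset\mathbb B_{\lambda r}(\bar z(t)).$$

This proves (3.1). It also shows that the seeds form a connected set, so they lie in the block containing the only zero $\bar z(t)$. That block has degree $\pm1$, and by (2.3) we can take $M_0=10L\lambda$. ∎

PROPOSITION 3.4. *Suppose that each point of a branch $\Sigma$ has a neighborhood $U$, a bounded function $\tau:U\to\mathbb R$, and a constant $\lambda$ such that*

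$$\|p-p'\|\le\lambda\big(|\tau(p)-\tau(p')|+\|\Phi(p)-\Phi(p')\|\big)\quad\text{for all }p,p'\in U.$$

*Then $\Sigma$ is regular in the mean.*

*Proof.* For small $r$, the set in (3.1) is covered by a fixed finite family of these neighborhoods. In each of them, divide the range of $\tau$ into $O(1/r)$ intervals of length $r$. The part of the set that corresponds to one interval has diameter at most $3\lambda r$, and hence volume $O(r^{n+1})$. ∎

For $C=\mathbb R^n$, Proposition 3.4 applies with a linear $\tau$ whenever $\nabla f$ has rank $n$ on $\Sigma$. Thus Definition 3.1 also covers the classical full-rank assumption of [1].

We now show that the condition holds for almost every right-hand side, and that false blocks are then rare.

THEOREM 3.5. *There is a null set in $\mathbb R^n$, depending on $f$ and $C$, such that for every $q$ outside it the problem* (1.1) *with $f-q$ in place of $f$ has the following properties. Every branch $\Sigma$ is regular in the mean, $\Sigma_0$ is finite, and*

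$$\lim_{\delta\to0}\int_0^1k(t,\delta)\,dt=0.\tag{3.2}$$

*Proof.* The normal map for $f-q$ is $\Phi-q$, with the same $L$. Let $D=[0,1]\times\mathbb B_R(0)$ with $R$ an integer. Every isolating neighborhood lies in one of these countably many sets, so it suffices to consider branches with $\mathcal O\subset D$.

By the area formula [8], the Lipschitz map $\Phi(0,\cdot)$ takes almost every value only finitely often on $\mathbb B_R(0)$. This gives the finiteness of $\Sigma_0$.

For a Borel set $X\subset D$, define the finite measure $\mu_X(E)=|X\cap\Phi^{-1}(E)|$ on $\mathbb R^n$. By the differentiation theorem for measures [8], the limit

$$d_X(q)=\lim_{r\to0}\frac{\mu_X(\mathbb B_r(q))}{|\mathbb B_r(q)|}$$

exists and is finite for almost every $q$, and $\int d_X\le|X|$. Whenever $d_D(q)$ is finite, (3.1) holds for $\Phi-q$.

It remains to prove (3.2). For positive integers $\nu$ and $l$, let $G_{\nu,l}$ be the set of $(t,y)\in D$ for which some matrix $A$ satisfies

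$$\|\Phi(t,x)-\Phi(t,y)-A(x-y)\|\le\frac L\nu\|x-y\|\quad\text{for all }x\in\mathbb B_{1/l}(y).\tag{3.3}$$

Such a matrix has norm at most $2L$, so $G_{\nu,l}$ is closed. The sets $X_{\nu,l}=D\setminus G_{\nu,l}$ decrease with $l$. By the theorems of Rademacher and Fubini, their measures tend to zero. Hence $d_{X_{\nu,l}}(q)$ decreases to zero as $l\to\infty$, for almost every $q$ and all $\nu$. Fix such a $q$ with $d_D(q)<\infty$, and write $\phi=\Phi(t,\cdot)-q$.

Let $\delta$ be so small that $\nu\delta\le1/l$ and $6L\delta\le r_0$. Let $W\subset\mathcal O_t$ be a false $\delta$-block with at most $\nu$ cells, and let $z\in W$ be a seed. On $\mathbb B_\delta(z)$ we have $\|\phi\|\le2L\delta$, so this ball lies in $W$. We claim that

$$(t,y)\in X_{\nu,l}\quad\text{for every }y\in\mathbb B_\delta(z).\tag{3.4}$$

Suppose not. Take $A$ as in (3.3) and put $a(x)=\phi(y)+A(x-y)$. Since $W\subset\mathbb B_{\nu\delta}(y)$, we have $\|\phi-a\|\le L\delta$ on $W$. By (2.3), $\|a\|>2L\delta$ on $\operatorname{bd}W$, and $\deg W=\deg(a,\operatorname{int}W)$.

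The convex set $\{x\mid\|a(x)\|\le2L\delta\}$ contains $y$ and misses $\operatorname{bd}W$, so it lies in $\operatorname{int}W$. In particular it is bounded. Therefore $A$ is nonsingular, and the zero of $a$ lies in $\operatorname{int}W$. This gives $\deg W=\pm1$, a contradiction, and (3.4) follows.

Distinct blocks are disjoint, and at most $m(t,\delta)/\nu$ of them have more than $\nu$ cells. Thus

$$k(t,\delta)\le\frac{m(t,\delta)}\nu+\frac{\big|\{y\mid(t,y)\in X_{\nu,l},\ \|\Phi(t,y)-q\|\le2L\delta\}\big|}{|\mathbb B_\delta(0)|}.$$

Integrating and using Lemma 3.2, we obtain

$$\limsup_{\delta\to0}\int_0^1k(t,\delta)\,dt\le\frac{\bar V}\nu+(2L)^nd_{X_{\nu,l}}(q).$$

Let $l\to\infty$ and then $\nu\to\infty$. ∎

## 4. Euler–Newton continuation.

Let $\Sigma$ be an essential branch. Fix integers $M\ge1$ and

$$N\ge\max\{4M^2,\,12L/r_0\},\tag{4.1}$$

and put $h=1/N$. For a *shift* $\theta\in(0,1]$, the nodes are $t_0=0$ and $t_i=(i-1+\theta)h$ for $i=1,\dots,N$. The choice $\theta=1$ gives the grid of [6]. For every nonnegative Borel function $w$,

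$$\int_0^1\sum_{i=1}^Nw(t_i)\,d\theta=N\int_0^1w(t)\,dt.\tag{4.2}$$

We use the scales $\delta_0=2h$ and $\delta_{j+1}=(M\delta_j)^2$ for $j=0,1,2$. By (4.1), $\delta_{j+1}\le\delta_j/2$ and $6L\delta_0\le r_0$. Also,

$$M\delta_2=16M^7h^4.$$

A $\delta$-block is *short* if its diameter is at most $M\delta$, and *long* otherwise. A long block has more than $M$ cells.

The basic operation is the *refinement* of a block. Its input consists of a $\delta$-block $W\subset\mathcal O_t$ of nonzero degree, with $\delta\in\{\delta_0,\delta_1,\delta_2\}$, and a base point $(s,v)$ with $|t-s|\le\delta$ and $v\in\Pi(W)$. Put $\delta^+=(M\delta)^2$.

We first choose a continuous model $g$ of $f(t,\cdot)$. It is described by a list of *pieces* $(\ell,\sigma)$, where $\ell$ is affine, $g=\ell$ on $\sigma$, and the sets $\sigma$ cover $\Pi(W)$.

- If $W$ is short, then $g(u)=f(s,v)+\nabla f(s,v)(t-s,u-v)$, with the single piece $(g,\mathbb R^n)$.
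- If $W$ is long, then $g$ is the piecewise affine interpolant of $f(t,\cdot)$ on the Kuhn triangulation of the $M\delta$-cells. The sets $\sigma$ are simplices, selected in the proof of Lemma 4.1.

Starting with $R=W$, take a piece and pose the *subproblem*

$$\text{find }u\in\sigma\text{ such that }\ \ell(u)+N_C(u)\ni0\ \text{ and }\ u-\ell(u)\in R.\tag{4.3}$$

If it has no solution, discard the piece and take the next one. Otherwise take any solution $u$, and compute the $\delta^+$-block $W^+$ containing $z=u-\ell(u)$, together with its degree. If $\deg W^+\ne0$, return $W^+$ and $z$. If $\deg W^+=0$, *reject* the block: remove its interior from $R$ and pose (4.3) again with the same piece.

LEMMA 4.1. *The refinement returns a $\delta^+$-block $W^+\subset W$ of nonzero degree and a seed $z\in W^+$. It uses at most $\gamma\,(m(t,\delta)+m(t,\delta^+))$ evaluations. The number of subproblems is at most*

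$$1+k(t,\delta^+)\ \text{ if }W\text{ is short},\qquad\gamma\,m(t,\delta)/M+k(t,\delta^+)\ \text{ if }W\text{ is long}.$$

*Proof.* We first select the pieces for a long block with $m$ cells. Traversing a spanning tree lists its cells, with repetitions, in a sequence of length at most $2m$ in which consecutive cells intersect. Cut the sequence into $\lceil2m/M\rceil\le3m/M$ strings of at most $M$ cells.

The projection of a string lies in the ball of radius $M\delta$ around the projection of the center of its first cell. This ball meets at most $\gamma$ simplices of the triangulation. We list all these simplices, so there are at most $\gamma m/M$ pieces.

Next we claim that

$$\|g(u)-f(t,u)\|\le L\delta^+\quad\text{for }u\in\Pi(W).\tag{4.4}$$

For a short block, Taylor's formula bounds the left side by $\frac K2(\delta^2+M^2\delta^2)$. For a long block, write $u=\sum_j\lambda_jx_j$ as a convex combination of the vertices of its simplex. Then

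$$g(u)-f(t,u)=\sum_j\lambda_j\big[f(t,x_j)-f(t,u)-\nabla_uf(t,u)(x_j-u)\big],$$

which has norm at most $\frac K2(M\delta)^2$. This proves (4.4).

Let $\Psi(z)=g(\Pi z)+z-\Pi z$. By (4.4), $\|\Psi-\Phi(t,\cdot)\|\le L\delta^+$ on $W$. As in (2.1), the points $z=u-\ell(u)$ obtained from solutions of (4.3) are exactly the zeros of $\Psi$ in $R$ with $\Pi z\in\sigma$.

Each such $z$ is therefore a seed at scale $\delta^+$. It is interior to a block $W^+$, which has not been rejected before because $z\in R$. On $W^+$ we have $\|\Phi(t,\cdot)\|\le5L\delta^+<3L\delta$. Hence $W^+$ misses $\operatorname{bd}W$ and lies in $\operatorname{int}W$. Every rejection thus removes a new false block, and there are at most $k(t,\delta^+)$ rejections.

Suppose that all pieces are discarded, and let $W_1,\dots,W_p$ be the rejected blocks. Then $\Psi$ has no zero in the open set $U=\operatorname{int}W\setminus\bigcup_jW_j$. By (2.3), $\|\Phi(t,\cdot)\|>3L\delta^+$ on $\operatorname{bd}U$. Consequently

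$$\deg(\Psi,U)=\deg(\Phi(t,\cdot),U)=\deg W-\sum_j\deg W_j=\deg W\ne0,$$

a contradiction. So some block is returned, and the number of subproblems is at most the number of pieces plus the number of rejections. The bound on evaluations follows from Lemma 2.2. ∎

At a turning point the solution being followed may disappear, and the method must find another one. For this we use a discrete form of the Leray–Schauder continuation principle.

Call two marked $\delta_0$-cells, at nodes $t_i$ and $t_j$, *neighbors* if they intersect and $|i-j|\le1$. The *tube* consists of the marked cells that can be reached, by passing to neighbors, from the cells at $t_0$ that meet $\Sigma_0$. Let $T_i$ be the union of its cells at $t_i$. It is a union of blocks. Let $\Sigma^*$ be the union of the connected components of $\Sigma$ that meet $\{t=0\}$.

LEMMA 4.2. *For each $i$ we have $\Sigma^*_{t_i}\subset T_i\subset\mathcal O_{t_i}$, and $T_i$ contains a block of nonzero degree. The tube and the degrees of its blocks can be computed with at most $\gamma\sum_{i=0}^Nm(t_i,\delta_0)$ evaluations.*

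*Proof.* Neighbors at $t_i$ and $t_j$ have a common point $z$, and $\|\Phi\|\le6L\delta_0$ on the segment from $(t_i,z)$ to $(t_j,z)$. So (2.2) gives $T_i\subset\mathcal O_{t_i}$. The bound on evaluations follows as in Lemma 2.2.

Let $\Phi(t,z)=0$. For each $j$ with $|t_j-t|\le h$, the point $z$ is interior to a block at $t_j$. These indices are consecutive, so

$$z\in T_j\ \text{ either for all such }j\text{ or for none.}\tag{4.5}$$

There is always an index with $|t_j-t|<h$. Hence the alternative in (4.5) is locally constant on $\Sigma$, and $\Sigma^*_{t_i}\subset T_i$.

By (2.3), $\Phi$ has no zeros on $[t_i,t_{i+1}]\times\operatorname{bd}T_i$. By (4.5), $\Phi(t_{i+1},\cdot)$ has the same zeros in $T_i$ as in $T_{i+1}$. Therefore

$$\deg(\Phi(t_i,\cdot),\operatorname{int}T_i)=\deg(\Phi(t_{i+1},\cdot),\operatorname{int}T_i)=\deg(\Phi(t_{i+1},\cdot),\operatorname{int}T_{i+1}).$$

For $i=0$ the left side equals $\deg\Sigma\ne0$. By additivity, every $T_i$ has a block of nonzero degree. ∎

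We can now state the method. Choose $z_0\in\Sigma_0$ and put $u_0=\Pi z_0$. For $i=1,\dots,N$, perform the following steps at $t=t_i$.

0. Compute the $\delta_0$-block $W^0$ containing $z_{i-1}$, and take the base point $(t_{i-1},u_{i-1})$. If $\deg W^0=0$, replace $W^0$ by a block of nonzero degree in $T_i$, and take instead any base point $(t_i,v)$ with $v\in\Pi(W^0)$. The tube is computed once, when first needed.
1. *Euler step.* Refine $W^0$, obtaining $W^1$ and a seed $z'$. Put $v_i=\Pi z'$.
2. *Newton step.* Refine $W^1$ with base point $(t_i,v_i)$, obtaining $W^2$ and a seed $z''$.
3. If $W^2$ is short, put $z_i=z''$. Otherwise refine $W^2$ and let $z_i$ be the seed returned. Output $u_i=\Pi z_i$ and the diameter $e_i$ of the last block.

The method needs $K$ and $\Sigma_0$, but not $V$, $\mathcal O$, or $r_0$. Below, "on average" refers to integration over $\theta\in(0,1]$. The counts are bounded by Borel functions of $\theta$ that do not depend on the choices left open in the method.

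THEOREM 4.3. *Let $\Sigma$ be an essential branch that is regular in the mean, and let* (4.1) *hold. Then for every shift the method is executable and $\operatorname{dist}(u_i,\bar S(t_i))\le e_i$ for $i=1,\dots,N$. Moreover:*

(a) *For all $\theta$ outside a set of measure at most $16\bar VM^7h^3$,*

$$\max_{1\le i\le N}\operatorname{dist}(u_i,\bar S(t_i))\le\max_{1\le i\le N}e_i\le16M^7h^4.\tag{4.6}$$

*For fixed $M$ and almost every $\theta$, this holds for all sufficiently large $N$.*

(b) *On average the method uses at most $\gamma\bar VN$ evaluations and at most*

$$\Big(2+\frac{\gamma\bar V}M+\eta_N\Big)N\tag{4.7}$$

*subproblems, where $\eta_N=\sum_{j=1}^3\int_0^1k(t,\delta_j)\,dt\le3\bar V$.*

*Proof.* We show by induction that $(t_i,z_i)\in\mathcal O$ and $\|\Phi(t_i,z_i)\|\le Lh$. This is clear for $i=0$. Assume it for $i-1$. Then $\|\Phi(t,z_{i-1})\|\le2Lh=L\delta_0$ for $t\in[t_{i-1},t_i]$. By (2.2), $z_{i-1}$ is a seed in $\mathcal O_{t_i}$.

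With Lemma 4.2, it follows that step 0 produces a block of nonzero degree in $\mathcal O_{t_i}$ and an admissible base point. By Lemma 4.1, steps 1–3 produce nested blocks of nonzero degree. The point $z_i$ is a seed of the last one, at a scale at most $\delta_2\le h$. This completes the induction.

The last block contains a zero $\bar z$ of $\Phi(t_i,\cdot)$, which belongs to $\Sigma_{t_i}$. Hence

$$\operatorname{dist}(u_i,\bar S(t_i))\le\|\Pi z_i-\Pi\bar z\|\le e_i.$$

To prove (a), put $\rho=M\delta_2=16M^7h^4$, so that $\delta_3=\rho^2$. If $W^2$ is short, then $e_i\le\rho$. Otherwise $e_i\le m(t_i,\delta_3)\rho^2$. Thus (4.6) holds unless

$$\sum_{i=1}^Nm(t_i,\delta_3)>1/\rho.\tag{4.8}$$

By (4.2) and Lemma 3.2, the average of this sum is at most $N\bar V$. By Markov's inequality, (4.8) holds on a set of measure at most $N\bar V\rho=16\bar VM^7h^3$. These bounds are summable over $N$, and the Borel–Cantelli lemma gives the last claim in (a).

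For (b), note that step 3 refines only long blocks. By Lemma 4.1, the number of subproblems at $t_i$ is at most

$$2+\frac\gamma M\sum_{j=0}^2m(t_i,\delta_j)+\sum_{j=1}^3k(t_i,\delta_j).$$

By Lemmas 2.2, 4.1, and 4.2, the total number of evaluations is at most

$$\gamma\,m(0,\delta_0)+\gamma\sum_{i=1}^N\sum_{j=0}^3m(t_i,\delta_j).$$

Now apply (4.2) and Lemma 3.2. ∎

Combining this with Theorem 3.5 removes the regularity assumption.

COROLLARY 4.4. *For almost every $q\in\mathbb R^n$, the following holds for the problem with $f-q$ in place of $f$. For every branch of nonzero degree and every $\varepsilon>0$ there are $M$ and $N_0$ such that, for $N\ge N_0$:*

- *the estimate* (4.6) *holds outside a set of shifts of measure $O(h^3)$;*
- *on average, the method solves at most $(2+\varepsilon)N$ subproblems and uses $O(N)$ evaluations.*

*If $C$ is compact, the whole set $Z$ is such a branch, and then $\bar S=S$.*

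*Proof.* By Theorem 3.5, the branch is essential and regular in the mean. Choose $M$ with $\gamma\bar V/M\le\varepsilon/2$ in (4.7). By (3.2), $\eta_N\le\varepsilon/2$ for large $N$. If $C$ is compact, the normal map differs from $z$ by a bounded function, so $Z$ is compact and has degree $1$. ∎

COROLLARY 4.5. *Let $\bar u$ and $M_0$ be as in Proposition* 3.3, *and let $M\ge M_0$. For all large $N$ and every shift, the method solves exactly $2N$ subproblems, its iterates satisfy* (1.2), *and $\max_i\|u_i-\bar u(t_i)\|\le16M^7h^4$.*

*Proof.* By Proposition 3.3, every block met by the method is short and has degree $\pm1$. So there is no replacement in step 0, no rejection, and no refinement in step 3. The subproblems in steps 1 and 2 are the two inclusions in (1.2), and $e_i\le M\delta_2$. ∎

When $\bar S(t)$ has several points, one may want all of them. In the *exhaustive* version of the method, we start at each node from all blocks of nonzero degree in $T_i$, with base points at $t_i$. Each refinement continues until all its pieces are discarded. It removes from $R$ the interior of every block found, and it returns all those of nonzero degree. Steps 1–3 are applied to each returned block. Let $U_i$ be the set of output points at $t_i$.

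COROLLARY 4.6. *Under the assumptions of Theorem* 4.3, *the exhaustive version uses on average at most $\gamma\bar VN$ subproblems and evaluations. Let $\theta$ be a shift for which* (4.8) *fails. Then every point of $U_i$ is within $16M^7h^4$ of $\bar S(t_i)$. At each node with $k(t_i,\delta_j)=0$ for $j=0,\dots,3$, every point of $\Pi(\Sigma^*_{t_i})$ is within $16M^7h^4$ of $U_i$. If* (3.2) *holds, as it does for almost every $q$, the average number of other nodes is $o(N)$.*

*Proof.* The blocks treated at one scale are disjoint. So the work at $t_i$ is at most $\gamma\sum_{j=0}^3m(t_i,\delta_j)$, and the first two claims follow as in Theorem 4.3.

Suppose that there are no false blocks at $t_i$ at any of the four scales, and let $\bar z\in\Sigma^*_{t_i}$. Since $\bar z$ is a seed at every scale, the blocks containing it have nonzero degree, and they are nested. The first lies in $T_i$ by Lemma 4.2.

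When one of these blocks is refined, the next has the same nonzero degree for $\Psi$ as for $\Phi(t_i,\cdot)$, by (2.3) and (4.4). It therefore contains a zero of $\Psi$ and is found. Thus $\bar z$ lies in a final block, whose diameter is at most $16M^7h^4$. The last claim follows from (4.2) and (3.2). ∎

## 5. Two examples and a lower bound.

*Example* 1. Let $n=1$, let $C$ be a compact interval, and let $f(t,u)=\psi(u)-t$. Since

$$t=\psi(\Pi z)+z-\Pi z-\Phi(t,z),$$

Proposition 3.4 applies with $\tau(t,z)=z$. Hence Theorem 4.3 applies whenever $S(0)$ is finite, however many turning points or vertical segments the solution curve has. For instance, if $C=[-1,1]$ and $\psi\equiv1/2$, the solution jumps from $-1$ to $1$ at $t=1/2$. There is no continuous trajectory, and a small constant perturbation only moves the jump.

*Example* 2. Choose a measurable set $E\subset\mathbb R$ such that $E$ and its complement both meet every interval in positive measure, and $|E\cap[j,j+1]|\ge3/4$ for every integer $j$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''=4\cdot\mathbf 1_E$ almost everywhere. Then $\varphi$ is convex, $|\varphi'(x)|\ge3|x|-3$, and $\varphi(x)\le2x^2$. Let

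$$C=\{(x,y)\mid\varphi(x)\le y\le25\},\qquad f(t,x,y)=\big(-x-\tfrac12\sin x-t,\ 1\big).$$

For $\|q\|\le1/4$, a solution of the problem with $f-q$ has $y=\varphi(x)$ and satisfies

$$\lambda\varphi'(x)=x+\tfrac12\sin x+t+q_1$$

with a multiplier $\lambda\ge1-q_2\ge3/4$. This forces $|x|\le16/5$, so the constraint $y\le25$ is inactive and $\lambda=1-q_2$. The problem reduces to

$$\omega(x):=(1-q_2)\varphi'(x)-x-\tfrac12\sin x=t+q_1.$$

Almost everywhere, $\omega'\ge3/2$ on $E$ and $\omega'\le-1/2$ off $E$. So $\omega$ is injective on no interval. Arbitrarily close to any solution there are two distinct solutions for a common nearby value of $q_1$.

By Robinson's theorem, no solution is strongly regular, for any $t$ and any $\|q\|\le1/4$. Nevertheless, $C$ is compact, and Corollary 4.4 gives error $O(h^4)$ with $(2+\varepsilon)N$ subproblems on average for almost every such $q$.

Finally, we show that no method has a work bound $O(N)$ that is uniform in $V$, even for monotone scalar equations and a lower accuracy. For $C=\mathbb R$, projections and linearized problems carry no information about $f$ beyond the evaluations used to form them.

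PROPOSITION 5.1. *There is a constant $K$ such that for every $N\ge6$ there is a family of problems with the following properties. Each member has $C=\mathbb R$ and satisfies the standing assumption with this $K$, the function $f(t,\cdot)$ is nondecreasing, and $Z$ is an essential branch with $\mathcal O=[0,1]\times(-3,3)$ and $r_0=1/2$.*

*Consider any method that is given $S(0)$ and accesses $f$ only through values of $f$ and $\nabla f$. Suppose that, for every member, it achieves $\max_i\operatorname{dist}(u_i,S(t_i))\le h^2$ on a set of shifts of measure at least $1/2$. Then for some member it uses on average at least $(N-2)\lfloor\log_6N\rfloor/6$ evaluations.*

*Proof.* Let $\beta$ be smooth, odd, and nondecreasing, vanishing exactly on $[-1,1]$ and equal to $1$ on $[3,\infty)$. For an interval $I=[c-\varrho,c+\varrho]$, put $\psi_I(u)=\varrho^2\beta((u-c)/\varrho)$. The two *children* of $I$ are the intervals with centers $c\pm\varrho/2$ and radius $\varrho/6$.

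Starting from $I_0=[-h,h]$, choose $I_{j+1}$ as a child of $I_j$, and put $g=\sum_{j\ge0}\psi_{I_j}$. The function $\psi_{I_{j+1}}$ is constant on each side of $I_j$, while $\psi_{I_j}$ vanishes on $I_j$. Hence the supports of the second derivatives do not overlap. It follows that $g=O(h^2)$, $g'=O(h)$, and $g'$ has an absolute Lipschitz constant. The function $g$ is nondecreasing, and its only zero is the common point of the $I_j$. If $u\notin I_j$, then $g(u)$ and $g'(u)$ are determined by $I_0,\dots,I_j$.

Let $\chi$ be smooth, positive on $(0,1)$, and zero elsewhere. With functions $g_1,\dots,g_N$ of the kind just described, put

$$f(t,u)=\beta(u)+\chi\Big(\frac{t+h}{2h}\Big)g_1(u)+\sum_{i=2}^N\chi\Big(\frac th-i+1\Big)g_i(u).$$

These problems have the stated properties. For $\theta<1$, the set $S(t_i)$ consists of the zero of $g_i$.

Fix $g_1$, and make all the choices in $g_2,\dots,g_N$ independently with equal probabilities. An evaluation at $(t,u)$ involves at most one $g_i$. To answer it, reveal further choices in that $g_i$ as long as $u$ lies in the last revealed interval. The children are disjoint, so each revealed choice ends this process with conditional probability at least $1/2$. Therefore the expected number of revealed choices is at most twice the expected number of evaluations.

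Let $J=\lfloor\log_6N\rfloor$. If fewer than $J$ choices of $g_i$ have been revealed when the method stops, the two possible next intervals are at distance at least $4h6^{-J}>2h^2$. The output $u_i$ is then accurate with conditional probability at most $1/2$. If this happens for two indices $i\ge2$, the method succeeds with conditional probability at most $1/4$.

The overall probability of success, over the choices and the shift, is at least $1/2$. So with probability at least $1/3$ there is at most one such index, and then at least $(N-2)J$ choices have been revealed. The expected number of evaluations is thus at least $(N-2)J/6$, and some member attains this bound on average over the shift. ∎
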